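# AN EXACT LAW FOR ADAPTIVE IMPORTANCE SAMPLING WITH MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Adaptive Importance Sampling (AIS) scheme of Oh and Berger refits an importance function to moments pooled over all past stages. We determine its behavior as the number $K$ of fitted parameters tends to infinity, for the multivariate $t$ family and for exponential families satisfying three concentration conditions. The target is assumed to lie within bounded Rényi divergence, of some order above two, of the moment-matched member (for the $t$ family, of the moment-matched normal). The initial importance function is comparably good, and the first stage has an effective sample size (ESS) of order $K$.

As long as an explicit deterministic recursion stays bounded, $K/\mathrm{ESS}$ follows that recursion, and adaptation multiplies the ideal second moment of the weights by $\exp(K/\mathrm{ESS})$. When the later stages are small, this yields a sharp critical size for the first stage, below which AIS breaks down at a predictable time. For the normal and $t$ families, with a smooth, well concentrated target and slightly smaller stages, the breakdown outlasts every budget that is subexponential in the dimension. Discounting each stage by $\exp(-K/\mathrm{ESS})$ removes the threshold.

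## 1 Introduction

### 1.1 The Cost of Importance Sampling

Let $f$ be a probability density, and suppose that $E\varphi=\int\varphi f$ is wanted. Importance sampling draws $n$ points from a density $g$ and averages $\varphi$ with weights proportional to $w=f/g$. Two quantities govern its performance:

$$\sigma^2(g)=\int(\varphi-E\varphi)^2\frac{f^2}{g},\qquad \rho(g)=\int\frac{f^2}{g}. \tag{1}$$

The estimate has variance about $\sigma^2(g)/n$. The number $\rho(g)$ measures the cost of $g$ without reference to $\varphi$, and $n/\rho(g)$ is estimated by the effective sample size $\mathrm{ESS}=(\sum w)^2/\sum w^2$ (Kong, 1992). In practice $f$ is known only up to a factor, which the average weight estimates. We lose nothing by taking $\int f=1$.

### 1.2 Adaptive Importance Sampling

Let $\{g_\lambda\}$ be a family whose parameter should ideally equal a vector of $K$ moments, $\lambda^*=E\xi$, and write $g_*=g_{\lambda^*}$. Kloek and van Dijk (1978) estimated $\lambda^*$ in stages, using only the latest stage each time. Oh and Berger (1989) pooled all stages. They argued that pooling permits small stages, even single draws, and so makes the method automatic. Under bounded weights they proved consistency, and asymptotic normality with variance $\sigma^2(g_*)$.

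Portier and Delyon (2018) established this oracle property for many updating rules, and their experiments favored frequent updating. Marin, Pudlo and Sedki (2019) treated recycling schemes. In these results the family is fixed while $n\to\infty$, so the error in $\lambda$ disappears from the limit. They therefore cannot say what adaptation costs, how small the stages may be, or when adaptation does harm.

These questions become visible when $K$ grows. Chatterjee and Diaconis (2018) found the sample size needed by a fixed importance function. The work closest to ours is that of Beh, Shadmi and Simatos (2025), who gave polynomial sample sizes that suffice for a fixed number of cross-entropy iterations in dimension $p$. They also identified $p^2$ as the relevant order for fitting a normal importance function to exact draws. Beh, Morio and Simatos (2025) found a phase transition for the operator norm error of a single weighted covariance estimate. We follow the whole feedback loop, in which errors in $\lambda$ inflate the weights and the weights produce new errors, over unboundedly many stages and with exact constants.

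### 1.3 Preview of Results

Put $\rho_*=\rho(g_*)$ and $N=K\rho_*$. All results use Assumptions I–III of section 3.1: the statistic $\xi$ is well concentrated, the target and initial weights satisfy a moment bound of order above two, and the first stage has size $n_1\sim t_0N$. The target need not belong to the family.

Theorem 3.1 shows that, while the recursion of section 2.2 stays bounded, the importance function $g^{(k)}$ fitted after stage $k$ satisfies

$$\rho(g^{(k)})=(1+o_P(1))\;\rho_*\exp\{K/\mathrm{ESS}^{(k)}\}. \tag{2}$$

The recursion also predicts the exponent. It is the same for all the families and targets considered, and the later stage sizes are arbitrary.

For later stages of size $o(N)$, Theorem 3.2 gives a critical value of $t_0$. Above it AIS approaches the ideal importance function and stays close to it. Below it AIS breaks down, even if it starts from $g_*$.

Theorem 3.3 concerns the normal and $t$ families with mean and full covariance adapted. It needs a smoothness and concentration assumption on $f$, and later stages of size $o(N/\log p)$. It shows that after a breakdown, any run of length $e^{o(p)}$ estimates the moments less accurately than its own first stage did.

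Section 2 describes the algorithm and a repair. Section 3 contains the theorems, and section 4 discusses their scope. The longer proofs are in the appendix.

## 2 Adaptive Importance Sampling with Many Parameters

### 2.1 Algorithm

*Stage 0.* Choose a density $g^{(0)}$, nonrandom stage sizes $n_1,n_2,\ldots$, and a fixed Lipschitz function $a:[0,\infty)\to(0,1]$. Put $a^{(1)}=1$ and $n^{(k)}=n_1+\cdots+n_k$.

*Stage $k$.* Draw $n_k$ independent points from $g^{(k-1)}$, and let $w^{(k)}=f/g^{(k-1)}$. A point $\theta$ from stage $j$ carries the weight $a^{(j)}w^{(j)}(\theta)$. Over stages $1,\ldots,k$, let $\hat E^{(k)}$ be the weighted average, $\mathrm{ESS}^{(k)}$ the effective sample size of the weights, and $\bar w^{(k)}$ their sum divided by $\sum_{j\le k}a^{(j)}n_j$. Set

$$\lambda^{(k)}=\hat E^{(k)}\xi,\qquad g^{(k)}=g_{\lambda^{(k)}},\qquad a^{(k+1)}=a\big(K/\mathrm{ESS}^{(k)}\big).$$

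If no member of the family has parameter $\lambda^{(k)}$, keep $g^{(k-1)}$.

The choice $a\equiv1$ is the AIS of Oh and Berger. We call the choice $a(s)=e^{-s}$ *discounted AIS*. Both require only running sums.

### 2.2 The Recursion

Let $r=\lim\rho(g^{(0)})/\rho_*$. Define $x_1=n_1/N$, $v_1=rx_1$, and

$$s_k=\frac{v_k}{x_k^2},\qquad x_{k+1}=x_k+\frac{n_{k+1}}N\,a(s_k),\qquad v_{k+1}=v_k+\frac{n_{k+1}}N\,a(s_k)^2e^{s_k}. \tag{3}$$

The idea behind (3), proved in section 3, is as follows. The $K$ standardized moments have total squared error about $s=K/\mathrm{ESS}$. The error points in no special direction, so $\log(g_*/g^{(k)})$ is nearly $N(s/2,s)$. Hence the next stage adds $e^s$ times as much variance as it would under $g_*$.

### 2.3 Stage Sizes and Stopping

For AIS with small later stages, (3) is Euler's scheme in $t=n/N$ for

$$v'(t)=\exp\{v(t)/t^2\},\qquad v(t_0)=rt_0,\qquad s(t)=v(t)/t^2. \tag{4}$$

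The solution explodes when $t_0$ is below a critical value $t_c(r)$. Numerical integration gives $t_c(1)\approx0.82$; the proofs do not use this figure. We prove that $t_c(r)<r$ for $r\ge1$. The first stage has $\mathrm{ESS}\approx Kt_0/r$, so under our assumptions, and for $r\ge1$, *it is asymptotically safe to begin adapting with a first stage whose effective sample size is at least the number of parameters.*

The surrogate stopping rule of Oh and Berger (their equation (22)) compares $1/\mathrm{ESS}-1/n$ with a tolerance. Sampling from $g^{(0)}$ without adaptation meets a tolerance of order $1/K$ in $O(N)$ draws. During a breakdown $K/\mathrm{ESS}\to\infty$, so AIS cannot meet it.

### 2.4 Comparison with Other Adaptive Schemes

For the scheme of Kloek and van Dijk with stages of size $t_0N$, the recursion is $s_{k+1}=e^{s_k}/t_0$ (Corollary 3.3). It diverges if $t_0<e$, and it never tends to zero. Pooling thus replaces a requirement on every stage by a requirement of the same order on the first.

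Weighting stages by estimated inverse variances was proposed by Douc, Guillin, Marin and Robert (2007), and developed by Portier and Delyon (2018). Discounted AIS applies that idea to the update of $\lambda$, with the variance predicted from (2) before the stage is drawn. It is stable for every $t_0>0$ (Corollary 3.2).

## 3 Convergence and Breakdown

### 3.1 Notations and Assumptions

We consider a sequence of problems with $K\to\infty$. Positive constants $c,C$ do not depend on $K$ and may change from line to line. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $E_\pi$ denotes integration over $\theta\sim\pi$ with everything else fixed.

Two kinds of family are allowed. The first is a full exponential family with sufficient statistic $\xi$, indexed by its mean, on any sample space. For it we put $\gamma=g_*$. The second is the $t$ family on $R^p$,

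$$g_\lambda(\theta)\propto(b+Q(\theta))^{-d/2},\qquad Q(\theta)=(\theta-\mu)'\Sigma^{-1}(\theta-\mu),\qquad d=\nu+p,$$

with fixed $\nu,b>0$. Here $\xi$ lists the $K=p(p+3)/2$ monomials of degrees one and two, and $\mu,\Sigma$ are the mean and covariance specified by $\lambda$. The ratio $b/\nu$ is the scale factor used by Oh and Berger. For this family $\gamma$ is the normal density with the mean and covariance of $f$.

In both cases put

$$T=(\mathrm{Cov}_\gamma\,\xi)^{-1/2}(\xi-\lambda^*),\qquad\delta^{(k)}=\hat E^{(k)}T.$$

Then $E_fT=E_\gamma T=0$, and $|\delta^{(k)}|^2$ is the total squared error of the standardized moments.

For the normal and $t$ families the algorithm is affine equivariant, so we take $f$ to have mean $0$ and covariance $I$. Up to an isometry,

$$T=\big(\theta,(\theta\theta'-I)/\sqrt2\big),\qquad\delta=(\mu,F/\sqrt2),\qquad\Sigma=I+F-\mu\mu'.$$

**Assumption I.**

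1. $E_\gamma\exp(|\langle e,T\rangle|/C)\le2$ for all unit vectors $e$.
2. $\sup_{\|B\|\le1}E_\gamma|T'BT-\mathrm{tr}B|=o(K)$.
3. If unit vectors $e$, along a subsequence, make $\langle e,T\rangle$ converge in $\gamma$-distribution to $N(0,1)$, then $\limsup E_\gamma\exp(u\langle e,T\rangle)<\infty$ along it for every real $u$.

**Assumption II.** $E_f(f/\gamma)^{q_0}\le C$ for some fixed $q_0>1$.

**Assumption III.** $E_f(w^{(1)}/\rho_*)^{q_0}\le C$, $\ \rho(g^{(0)})/\rho_*\to r\in(0,\infty)$, and $n_1/N\to t_0\in(0,\infty)$.

**Assumption IV** (used only in Theorem 3.3). The density $f$ is positive and twice continuously differentiable, with $\|\nabla^2\log f\|\le C$ and $E_f|\nabla\log(f/\gamma)|^2\le C$. It satisfies the logarithmic Sobolev inequality $E_f\Psi\log\Psi-E_f\Psi\log E_f\Psi\le CE_f|\nabla\sqrt\Psi|^2$ for positive locally Lipschitz $\Psi$.

Condition I.2 is of the kind used for sample covariance matrices by Bai and Zhou (2008). By I.1 and interpolation it holds in every $L^l(\gamma)$. Assumption I is satisfied in the following cases.

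*The normal and $t$ families.* Condition 1 is standard. The Gaussian Poincaré inequality gives $\mathrm{Var}(T'BT)\le4E_\gamma|T|^2(1+2|\theta|^2)=O(p^3)$, hence condition 2. After a rotation, $\langle e,T\rangle=\sum\{m_j\theta_j+e_j(\theta_j^2-1)/2\}$, with fourth cumulant $\sum(3e_j^4+12e_j^2m_j^2)$. A normal limit therefore forces

$$\max_j|e_j|\to0, \tag{5}$$

which gives condition 3.

*Product families* in which $T$ has independent, uniformly subgaussian coordinates. Here $\mathrm{Var}(T'BT)=O(K)$. Independent Bernoulli variables with probabilities bounded away from 0 and 1 are an example.

*Exponential tilts of any log-concave density*, with $\xi(\theta)=\theta$. Conditions 1 and 3 hold because the tail functions of $\langle e,T\rangle$ are log-concave. Condition 2 holds because isotropic log-concave laws have Poincaré constant $O(\log K)$ (Klartag, 2023).

Assumptions II and IV hold for normal targets. By tensorization they also hold, after standardizing, for $f\propto\exp\{-|\theta|^2/2+p^{-1/2}\sum\psi(\theta_j)\}$ with $\psi,\psi',\psi''$ bounded and continuous.

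For an exponential family, Assumption II gives $1\le\rho_*\le C$. For the $t$ family, let $\tilde\gamma$ be the $N(\mu,\Sigma/\omega)$ density, where $\omega>0$. Direct calculation and Stirling's formula give

$$\frac{\tilde\gamma}{g_\lambda}=b_p\,\omega^{-\nu/2}e^{\omega b/2}\exp\Big\{-\frac d2(y-1-\log y)\Big\},\qquad y=\frac{\omega(b+Q)}d,\qquad b_p\asymp\sqrt p. \tag{6}$$

Take $\omega=1$ and $\lambda=\lambda^*$. Then $\gamma/g_*\le C\sqrt p$ everywhere, and $\gamma/g_*\ge c\sqrt p$ with $f$-probability at least $1/2$. Since $P_f(f/\gamma\le1/4)\le1/4$, it follows that $\rho_*\asymp\sqrt p$. Thus $N\asymp p^2$ for the normal family and $N\asymp p^{5/2}$ for the $t$ family. In all cases $f/(\rho_*g_*)$ is bounded in $L^{q_0}(f)$.

Call a nonrandom density $\pi$ *dominated* if $E_\pi|G|\le C\|G\|_{L^l(\gamma)}$ for some fixed $l$ and all $G$. By Hölder's inequality, $\gamma$, $f$ and $f^2/(\rho_*g_*)$ are dominated.

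Finally, number the draws consecutively. Let $\theta_i,w_i,a_i$ be the $i$th point, its importance ratio and its stage factor, and let $E_{i-1}$ be expectation given the earlier draws. With sums over $i\le n$, put

$$S_n=\sum a_iw_i,\qquad U_n=\sum a_i^2w_i^2,\qquad\delta_n=S_n^{-1}\sum a_iw_iT(\theta_i),$$

$$A_n=\frac1N\sum a_i,\qquad V_n=\frac1{N\rho_*}\sum a_i^2E_{i-1}w_i^2,\qquad\bar s_n=\frac{V_n}{A_n^2}.$$

### 3.2 The Law

Most projections of a high dimensional distribution are nearly normal (Diaconis and Freedman, 1984), and regressions on them are nearly linear (Hall and Li, 1993). The first lemma shows that the direction produced by the algorithm has both properties, although it feeds back into the sampling. Write $\iota=\sqrt{-1}$.

**Lemma 3.1** *Suppose that Assumptions I–III hold. Fix $q\in(1,q_0)$ and $\Gamma<\infty$. Let $\tau\ge n_1$ be a stopping time, possibly infinite, such that every stage $j$ containing a draw $i\le\tau$ satisfies*

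$$a^{(j)}\ge1/\Gamma,\qquad\|w^{(j)}/\rho_*\|_{L^q(f)}\le\Gamma. \tag{7}$$

*Let $\pi$ be dominated, and let $\Pi$ be a nonrandom linear map with $\|\Pi\|_F^2=o(K)$. Then the following tend to zero in probability, uniformly in $n_1\le n\le\tau$ and in bounded real $u$:*

*(a) $\ S_n/(NA_n)-1$, $\quad KU_n/S_n^2-\bar s_n$, $\quad|\delta_n|^2-\bar s_n$, $\quad|\Pi\delta_n|$;*

*(b) $\ E_\pi e^{\iota u\langle\delta_n,T\rangle}-e^{-u^2|\delta_n|^2/2}$;*

*(c) $\ \big|E_\gamma Te^{\iota u\langle\delta_n,T\rangle}-\iota u\,e^{-u^2|\delta_n|^2/2}\delta_n\big|$.*

**Proof.** See the appendix. □

**Lemma 3.2** *Suppose that Assumptions I and II hold. Along a subsequence, let $\delta$ be nonrandom vectors with $|\delta|^2\to s<\infty$. Suppose that for every $u$ expression (c) tends to zero, as does (b) both for $\gamma$ and for a dominated $\pi$. For the $t$ family suppose also that $|\mu|+|\mathrm{tr}F|\to0$. Then eventually $\delta$ is the standardized parameter of a member $g$ of the family, and*

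$$E_\pi(g_*/g)^l\to e^{l(l+1)s/2}\qquad\text{for every }l>0. \tag{8}$$

**Proof.** Consider first an exponential family. Put $X=\langle\delta,T\rangle$ and $\Lambda(\eta)=\log E_\gamma e^{\langle\eta,T\rangle}$. By I.3, or by I.1 if $s=0$, each exponential moment of $X$ is eventually bounded. For any unit vectors $e$, the analytic functions

$$z\mapsto E_\gamma\big[\langle e,T\rangle\exp(zX)\big]-z\langle e,\delta\rangle E_\gamma\exp(zX)$$

are eventually bounded on each disc and tend to zero on the imaginary axis. By Vitali's theorem they tend to zero at $z=1$. Hence $|\nabla\Lambda(\delta)-\delta|\to0$.

By I.1 and Hölder's inequality, $E_\gamma e^{\pm2\langle\eta,T\rangle}\le C$ for $\eta$ in a ball of fixed radius about $\delta$. Let $Y$ be a unit projection of $T$ plus any constant. Then $E_\gamma|Y|\ge c$ by I.1, so on this ball

$$c^2\le E_\gamma\big[Y^2e^{\langle\eta,T\rangle-\Lambda(\eta)}\big]\;E_\gamma e^{\Lambda(\eta)-\langle\eta,T\rangle}.$$

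Thus $\nabla^2\Lambda\ge cI$ on the ball, and the equation $\nabla\Lambda(\eta)=\delta$ has a solution with $|\eta-\delta|\to0$. For it,

$$\log(g_*/g)=-X-\langle\eta-\delta,T\rangle+\Lambda(\eta).$$

By I.1 the middle term tends to zero and its exponential moments tend to one. So $\Lambda(\eta)\to s/2$, and $\log(g_*/g)$ converges in $\pi$-distribution to $N(s/2,s)$. Its exponential moments of both signs are eventually bounded under $\gamma$, hence under $\pi$. This proves (8).

For the $t$ family put $Z=Q-|\theta|^2$. The case just treated, applied to the normal family, shows that $(\log\det\Sigma+Z)/2$ has the stated limit law and moment bounds. By (5), $\|F\|\to0$. Together with $|\mu|+|\mathrm{tr}F|\to0$, this gives $\log\det\Sigma=O(1)$ and $|Z|\le o(1)(1+|\theta|^2)$. Now

$$\log(g_*/g)=\frac12\log\det\Sigma+\frac d2\log\Big(1+\frac Z{b+|\theta|^2}\Big),$$

which differs from $(\log\det\Sigma+Z)/2$ by a term tending to zero in $\gamma$-probability. It is at most $C+2|Z|$ where $|\theta|^2\ge p/2$. It is $o(p)$ on the remaining set, whose $\gamma$-probability is at most $e^{-cp}$. All positive moments of $g_*/g$ are therefore eventually bounded, and (8) follows. □

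**Theorem 3.1** *Suppose that Assumptions I–III hold. Let $\bar k\le\infty$, which may depend on $K$, be such that $s_k\le R$ for all $k\le\bar k$, with $R$ fixed. Then in probability, uniformly in $1\le k\le\bar k$,*

$$\log\frac{\rho(g^{(k)})}{\rho_*}-s_k\to0,\qquad\frac K{\mathrm{ESS}^{(k)}}-s_k\to0,\qquad|\delta^{(k)}|^2-s_k\to0,\qquad\bar w^{(k)}\to1.$$

**Proof.** Fix $q\in(1,q_0)$ and let $1/q=1/q_0+1/l$. Hölder's inequality gives

$$\|w^{(k+1)}/\rho_*\|_{L^q(f)}\le C_1\|g_*/g^{(k)}\|_{L^l(f)}. \tag{9}$$

Choose $\Gamma$ so that stage 1 satisfies (7), and larger than both $C_1e^{(l+1)(R+1)/2}$ and $1/\min_{[0,R+1]}a$. Let $\tau$ be the end of the first stage $k$ such that $k=\bar k$, or $\lambda^{(k)}$ is not a parameter of the family, or the next stage would violate (7).

Lemma 3.1 applies, and $\bar s_n\le CN/n$ for $n_1\le n\le\tau$. For the normal and $t$ families, the map $\delta\mapsto(\mu,\mathrm{tr}F)$ has squared Frobenius norm $3p=o(K)$. With (5), this gives, uniformly,

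$$|\mu|+|\mathrm{tr}F|+\|F\|\to0. \tag{10}$$

Pass to subsequences along which these convergences are almost sure. Lemma 3.2 then applies to an arbitrary choice of stage ending at or before $\tau$. Taking $\pi=f^2/(\rho_*g_*)$ and $\pi=f$, we obtain, uniformly over $n=n^{(k)}\le\tau$,

$$\rho(g^{(k)})/\rho_*=e^{\bar s_n}+o_P(1),\qquad\|g_*/g^{(k)}\|_{L^l(f)}=e^{(l+1)\bar s_n/2}+o_P(1). \tag{11}$$

Moreover, with probability tending to one, all these $\lambda^{(k)}$ are parameters of the family.

At the stage ends, $(A_n,V_n)$ therefore satisfies (3), with an initial error $o(1)$ and an error $o_P(1)n_{k+1}/N$ in step $k$. The right sides of (3) are Lipschitz in the relevant region, because $x_k\ge x_1\to t_0>0$. The discrete Gronwall inequality gives $\bar s_{n^{(k)}}-s_k\to0$ uniformly over $n^{(k)}\le\min(\tau,tN)$, for each fixed $t$. Beyond $tN$ both quantities are at most $C/t$. So the convergence is uniform up to $\tau$.

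Since $s_k\le R$, (9), (11) and Lemma 3.1(a) show that a violation of (7) causes the stop with probability tending to zero. The conclusions now follow from (11) and Lemma 3.1(a). □

The same factor inflates the variance of individual integrals.

**Corollary 3.1** *In the setting of Theorem 3.1, let $|\varphi|\le C$ and $\sigma^2(g^{(0)}),\sigma^2(g_*)\ge c\rho_*$. For any nonrandom finite $k\le\bar k$, the error $\hat E^{(k)}\varphi-E\varphi$, divided by the square root of*

$$\frac1{(Nx_k)^2}\Big\{n_1\sigma^2(g^{(0)})+\sigma^2(g_*)\sum_{j=2}^kn_j\,a(s_{j-1})^2e^{s_{j-1}}\Big\},$$

*converges in distribution to $N(0,1)$.*

**Proof.** The density $\pi\propto(\varphi-E\varphi)^2f^2/g_*$ is dominated. As in (11), $\sigma^2(g^{(j)})/\sigma^2(g_*)=e^{s_j}+o_P(1)$ uniformly. The expression in braces is thus asymptotic to the conditional variance of the martingale $\sum a_iw_i(\varphi(\theta_i)-E\varphi)$, stopped at $\tau$. By (7), its Lyapunov ratio of order $q+1$ is $O((\rho_*/n^{(k)})^{(q-1)/2})\to0$. Apply the martingale central limit theorem (Hall and Heyde, 1980, Cor. 3.1, with constant limiting variance), and divide by $S_{n^{(k)}}=Nx_k(1+o_P(1))$. □

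**Corollary 3.2** *For discounted AIS, every $t_0>0$ and all later stage sizes, $s_k\le CN/n^{(k)}$, where $C$ depends on $r$ and $t_0$. Hence, under Assumptions I–III, Theorem 3.1 holds with $\bar k=\infty$. If $r=1$, no function $a$ gives a smaller $s_k$ at any stage.*

**Proof.** With $a(s)=e^{-s}$, the difference $v_k-x_k$ stays equal to $(r-1)x_1$. So $s_k\le\max(1,r)/x_k\le\max(1,r)/x_1=:R$, and $x_k\ge e^{-R}n^{(k)}/N$. This gives the bound. For any $a$, the Cauchy–Schwarz inequality gives

$$\frac1{s_{k+1}}\le\frac1{s_k}+\frac{n_{k+1}}Ne^{-s_k},$$

with equality when $a(s)=e^{-s}$ and $v_k=x_k$. The right side decreases in $s_k$, so induction proves the last claim. □

**Corollary 3.3** *Under Assumptions I–III, let each $\lambda^{(k)}$ be computed from stage $k$ alone, with all stages of size $n_1$. For each fixed $k$, $\log\{\rho(g^{(k)})/\rho_*\}$ converges in probability to $s_k$, where now $s_1=r/t_0$ and $s_{k+1}=e^{s_k}/t_0$. If $t_0<e$, then $s_k\to\infty$.*

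**Proof.** Conditionally on the past, each stage is the first stage of a new run. By (9) and (11), with probability tending to one its output satisfies Assumption III, with a smaller exponent and $r=e^{s_k}$. Use Theorem 3.1 and induction. The last claim follows from $e^s\ge es$. □

### 3.3 The Critical First Stage

**Lemma 3.3** *There is a number $t_c(r)$, with $1/4\le t_c(r)\le0.96\max(1,r)$, such that the solution of (4) explodes at a finite time $t_b$ if $t_0<t_c(r)$. If $t_0>t_c(r)$, the solution is global and $s(t)\sim1/t$.*

**Proof.** The function $u(y)=v(t_0y)/t_0$ solves $u'=\exp\{u/(t_0y^2)\}$ with $u(1)=r$, and so decreases in $t_0$. The exploding values of $t_0$ therefore form an initial interval. Call its endpoint $t_c$.

On $[t,2t]$ we have $v'\ge\exp\{v/(4t^2)\}$, and the corresponding equation explodes after time $4t^2e^{-s(t)/4}$. A global solution must thus satisfy $s(t)\le4\log4t$. In particular $t_c\ge1/4$.

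Next, $s'=e^s/t^2-2s/t$, and $\log3t$ is a supersolution for $t\ge e/3$. At $t_0=0.96\max(1,r)$ we have $r/t_0<\log3t_0$. This gives the upper bound.

If $t_0>t_c$, choose $\kappa<1$ with $\kappa t_0>t_c$, and let $u_1$ be the solution for $\kappa t_0$. Then $u\le u_1=O(y^2\log y)$ and $u'\le(u_1')^\kappa$. Hölder's inequality gives $u\le r+y^{1-\kappa}u_1^\kappa=o(y^2)$. Hence $s\to0$, $v'\to1$ and $s\sim1/t$. □

**Theorem 3.2** *Suppose that Assumptions I–III hold, $a\equiv1$, and $\sup_{j\ge2}n_j=o(N)$.*

*a) If $t_0>t_c(r)$, the conclusions of Theorem 3.1 hold uniformly over all $k\ge1$, with $s(n^{(k)}/N)$ in place of $s_k$.*

*b) If $t_0<t_c(r)$, they hold over $n^{(k)}\le tN$ for each $t<t_b$. For any fixed $t_2>t_1>t_b$,*

$$|\delta^{(k)}|^2\to\infty\qquad\text{and}\qquad K/\mathrm{ESS}^{(k)}\to\infty \tag{12}$$

*in probability, uniformly over $t_1N\le n^{(k)}\le t_2N$.*

**Proof.** Euler's scheme converges uniformly on compact intervals on which the solution exists. In case a), choose a stage $j$ with $n^{(j)}/N$ bounded and at least 10, and with $s_j\le1/2$. By induction, $v_k\le v_j+e\,n^{(k)}/N$ and $s_k<1$ for all $k\ge j$. So $s_k\le CN/n^{(k)}$, and Theorem 3.1 applies with $\bar k=\infty$.

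In case b), Theorem 3.1 applies up to each $t<t_b$. By a diagonal argument there is a nonrandom stage end $n_0$, with $n_0/N\to t_b$, such that in probability

$$S_{n_0}/N\to t_b,\qquad|\delta_{n_0}|\to\infty,\qquad KU_{n_0}/N^2\to\infty. \tag{13}$$

For the normal and $t$ families we arrange that (10) also holds at $n_0$.

Let $e=\delta_{n_0}/|\delta_{n_0}|$. Given the first $n_0$ draws, the sum of $w_i(1+|\langle e,T(\theta_i)\rangle|)$ over $n_0<i\le t_2N$ has expectation at most $CN$. So, uniformly over $n_0\le n\le t_2N$,

$$S_n=O_P(N),\qquad S_n|\delta_n|\ge S_{n_0}|\delta_{n_0}|-O_P(N),\qquad U_n\ge U_{n_0}.$$

With (13), this proves (12). □

### 3.4 Duration of the Breakdown

**Theorem 3.3** *Consider the normal or $t$ family, with mean and covariance adapted. Suppose that Assumptions II–IV hold, $a\equiv1$, $\sup_{j\ge2}n_j=o(N/\log p)$, and $t_0<t_c(r)$. Let $t_1>t_b$ and $\bar n=e^{o(p)}$.*

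*a) Uniformly over $t_1N\le n^{(k)}\le\bar n$, (12) holds and $\rho(g^{(k)})/\rho_*\to\infty$ in probability.*

*b) For any nonrandom $k$ in this range, $\bar w^{(k)}-t_bN/n^{(k)}\to0$ in probability.*

**Proof.** See the appendix. □

The estimate $\bar w^{(k)}$ of $\int f=1$ is exactly unbiased. Part b) says that it nevertheless behaves as though every draw after time $t_bN$ had weight zero.

## 4 Conclusions and Generalizations

Under our assumptions, the cost of adaptation depends on the family and the target only through $K$ and $\rho_*$, and by (2) it can be read from the output. Pooling does permit stages of size one, as Oh and Berger suggested. Among first stages of order $K\rho_*$, however, it does so only above a sharp threshold. Discounting removes that threshold and keeps the linear accumulation, although our bound on its cost grows exponentially in $1/t_0$.

The results are limits as $K\to\infty$, without rates, and are compatible with consistency in each fixed dimension. Assumptions II and III confine them to problems in which the family fits well and the start is reasonable. We have not treated first stages of size $o(N)$ or the critical case $t_0=t_c(r)$. Outside the setting of Theorem 3.3, the breakdown is shown to last only for every fixed multiple of $N$ draws.

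## APPENDIX

### Proof of Lemma 3.1

Set $a_i=0$ for $i>\tau$. Fix $\kappa\in(1,3/2]$ with $2\kappa-1<q$. We use the consequence

$$E\sup_n\Big|\sum_{i\le n}d_i\Big|^\kappa\le C\sum_iE|d_i|^\kappa \tag{14}$$

of the inequalities of Doob and Burkholder for martingale differences (Hall and Heyde, 1980, Ch. 2).

*i. Moment bounds.* By (7), Assumption II and Hölder's inequality, there is a fixed $l$ such that, for $j\in\{2,2\kappa\}$,

$$E_{i-1}\big[(a_iw_i/N)^j|G(\theta_i)|\big]\le CN^{-1}K^{1-j}\|G\|_{L^l(\gamma)}.$$

Put $\Delta_i=a_iw_iT(\theta_i)/N$, $D_n=\sum_{i\le n}\Delta_i$ and $\mathcal C_i=E_{i-1}\Delta_i\Delta_i'$. Since $E_fT=0$, $D_n$ is a martingale. Conditions I.1 and I.2 give

$$\|\mathcal C_i\|\le\frac C{NK},\qquad\mathrm{tr}\,\mathcal C_i=V_i-V_{i-1}+o\Big(\frac1N\Big),\qquad V_i-V_{i-1}\le\frac CN,\qquad E|\Delta_i|^{2\kappa}\le\frac{CK^{1-\kappa}}N. \tag{15}$$

Consequently $E|D_n|^2\le Cn/N$, while each of

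$$E(S_n/N-A_n)^2,\qquad E|KU_n/N^2-V_n|^\kappa,\qquad E|\Pi D_n|^2$$

is at most $o(1)\,n/N$.

For $n\le\tau$ we have $A_n\ge n/(\Gamma N)$. Doob's inequality on dyadic blocks now proves all of (a) except the claim about $|\delta_n|^2$. It also gives $\sup_{tN\le n\le\tau}|\delta_n|^2=O_P(1/t)$, and $\bar s_n\le C/t$ in that range. Expressions (b) and (c) are $O(|\delta_n|)$ when $|\delta_n|$ is small. It therefore suffices to treat $n\le tN$ with $t$ fixed.

In this range, write

$$|D_n|^2-\sum\mathrm{tr}\,\mathcal C_i=2\sum\langle D_{i-1},\Delta_i\rangle+\sum\big(|\Delta_i|^2-\mathrm{tr}\,\mathcal C_i\big).$$

The first martingale has variance $O(1/K)$, and the second is negligible by (14) and (15). Thus $|D_n|^2-V_n\to0$ uniformly. Since $\delta_n=ND_n/S_n$, this completes (a).

*ii. An expansion.* Fix $u$ and define functions of $\theta$ by

$$y_i=\langle\Delta_i,T(\theta)\rangle,\qquad e_n=\exp\{\iota u\langle D_n,T(\theta)\rangle+u^2V_n/2\}.$$

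Then $|e_n|\le C$, and

$$\frac{e_i}{e_{i-1}}=1+\iota uy_i-\frac{u^2}2\big(y_i^2-T'\mathcal C_iT\big)-\frac{u^2}2\big(T'\mathcal C_iT-V_i+V_{i-1}\big)+O\Big(|y_i|^{2\kappa}+\frac{|y_i|}N+\frac1{N^2}\Big).$$

Every fixed $L^l(\pi)$ norm of $y_i$ is at most $C|\Delta_i|$. By (15), the expected $L^\kappa(\pi)$ norms of the remainders sum to $o(1)$. By I.2 and (15), the term involving $V_i$ has norm $o(1/N)$. For each $\theta$, the terms $e_{i-1}(y_i^2-T'\mathcal C_iT)$ are martingale differences. Applying (14) and then integrating over $\theta$ bounds their contribution, in $\kappa$th mean, by $C\sum E|\Delta_i|^{2\kappa}=o(1)$. Hence

$$e_n=1+\iota u\sum_{i\le n}e_{i-1}y_i+R_n,\qquad\sup_n\|R_n\|_{L^\kappa(\pi)}\to0\ \text{ in probability}. \tag{16}$$

*iii. Conclusion.* Integrate (16) against $\pi$. Since $|E_\pi e_{i-1}T|\le C$, the resulting martingale has variance $O(1/K)$. Therefore $E_\pi e_n\to1$ uniformly.

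Next take $\pi=\gamma$, multiply (16) by $T$, and integrate. By I.1, $|E_\gamma R_nT|\le C\|R_n\|_{L^\kappa(\gamma)}$. So

$$E_\gamma e_nT=\iota u\sum_{i\le n}\big\{(E_\gamma e_{i-1})I+B_i\big\}\Delta_i+o_P(1),\qquad B_i=E_\gamma e_{i-1}(TT'-I).$$

Here $\|B_i\|\le C$. Applying I.2 to the complex conjugate $\bar B_i$ gives

$$\|B_i\|_F^2=E_\gamma e_{i-1}(T'\bar B_iT-\mathrm{tr}\bar B_i)=o(K).$$

Thus $E|B_i\Delta_i|^2=o(1/N)$, and the martingale $\sum B_i\Delta_i$ is negligible. So is $\sum(E_\gamma e_{i-1}-1)\Delta_i$, by bounded convergence. Hence $|E_\gamma e_nT-\iota uD_n|\to0$ uniformly.

These expressions are locally Lipschitz in $u$, with constants that are $O_P(1)$ uniformly in $n$. The convergence is therefore uniform in bounded $u$. Replacing $u$ by $uN/S_n$ gives (b) and (c). □

### Proof of Theorem 3.3

Second moments no longer control the run after the breakdown. We follow instead the inverse of the accumulated moment matrix, which a large weight can change by only a bounded amount. Tracking an inverse through rank one updates is a device familiar from Srivastava and Vershynin (2013).

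Put $z=(1,\theta')'$, $M_n=\sum_{i\le n}w_iz_iz_i'$ and $P_n=NM_n^{-1}$. Any positive definite $P$ determines a total weight $S$, the corner entry of $NP^{-1}$. It also determines a member $g$ of the family, through

$$1+Q(\theta)=(S/N)\,z'Pz.$$

Let $P^\circ=P-(\mathrm{tr}P/(p+1))I$ and $H(P)=\|P^\circ\|_F^2$. With $C_0=2\max(t_b,1/t_b)$, let

$$\mathcal P=\{P:\ 0<P\le C_0I,\ \mathrm{tr}P\ge p/C_0\}.$$

On $\mathcal P$ we have $H\le2C_0^2p$ and $S/N\ge1/C_0$. For the density $g$ determined by $P$, put

$$W=\frac f{\rho_*g},\qquad Y=\min(W,p),\qquad m(x)=E_f\min(1,x/W)=\rho_*E_g\min(W,x),\qquad\ell=-\log m(1).$$

Then $e^{-\ell}\le m(x)\le xe^{-\ell}$ for $x\ge1$. We may assume $\bar n\ge p$. Put $h=(p\log\bar n)^{1/2}$, so that $h\to\infty$, $h=o(p)$ and $\bar ne^{-h}\to0$.

Say that a statement holds *at level* $u\ge1$ if it fails with $f$-probability at most $Ce^{-u}$. The logarithmic Sobolev inequality gives subgaussian concentration of Lipschitz functions. By Adamczak (2015, Thm 2.3), this implies the Hanson–Wright inequality, which is the first bound below. For each symmetric $B$, at level $u$,

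$$|z'Bz-\mathrm{tr}B|\le C(\|B\|_F\sqrt u+\|B\|u),\qquad|\nabla\log(f/\gamma)|^2\le Cu,\qquad|\log(f/\gamma)|\le u. \tag{17}$$

The second bound holds because $|\nabla\log(f/\gamma)|$ is Lipschitz with bounded mean. The third is Markov's inequality.

**Lemma A.1** *For large $p$ and all $P\in\mathcal P$:*

*(i) $\ell\ge cH-C$.*

*(ii) If $C\le\ell\le h$ and $x=\min(p,e^{\ell/2})$, then $E_gY^2\ge c\,x\,E_gY$.*

*(iii) For each $\epsilon>0$ there is $H_\epsilon$ with the following property. If $H\ge H_\epsilon$, $\ell\le h$, $X\ge p^2/C_0$ and $m(X)\ge\epsilon$, then $\rho_*E_gY^2\ge p^2H^2/X$.*

**Proof.** Suppose first that the family is normal and $S/N$ exceeds a large constant. At level $cp$ we have $|\theta|^2\le2p$ and $z'Pz\ge p/(2C_0)$. Also $\log\det\Sigma\ge-p\log(C_0S/N)$. Hence $2\log(\gamma/g)=Q-|\theta|^2+\log\det\Sigma\ge4p$ at that level. By (17), $\ell\ge cp$. So (i) holds and the other claims are vacuous.

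In all other cases put $\omega=1$ for the normal family and $\omega=d/(b+E_fQ)$ for the $t$ family. Since $E_fQ=(S/N)\mathrm{tr}P-1$, we have $\omega S/N\asymp1$. Let

$$\tilde P=\omega(S/N)P,\qquad J=1+\|\tilde P-I\|_F^2.$$

Then $\|\tilde P\|\le C$ and $cH\le J\le Cp$. The lower right block of $\tilde P$ is $\Omega=\omega\Sigma^{-1}$, and $J=\|\Omega-I\|_F^2+O(1)$. With $\tilde\gamma$ the $N(\mu,\Sigma/\omega)$ density, (6) gives

$$\log W=\log(f/\gamma)+L_0+c_P-\frac d2(y-1-\log y),\qquad L_0=\log(\gamma/\tilde\gamma). \tag{18}$$

Here $c_P\ge-C$ does not depend on $\theta$, and the last term is absent for the normal family.

Up to an additive constant, $L_0=z'(\tilde P-I)z/2$. Since $\Omega\le CI$,

$$2E_fL_0=\mathrm{tr}\,\Omega-p-\log\det\Omega+\mu'\Omega\mu\ge cJ-C.$$

For the $t$ family, $y-1=(z'\tilde Pz-\mathrm{tr}\tilde P)/d$. So (17) gives, at level $u$,

$$L_0\ge cJ-Cu,\qquad|\nabla L_0|^2\le C(J+u),\qquad|y-1|\le C\big(\sqrt{u/p}+u/p\big). \tag{19}$$

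For $u\le cp$, the last term of (18) is thus at most $Cu$ in absolute value.

(i) At levels $u\le cp$ we have $\log W\ge cJ-Cu$. Taking $u$ to be a small multiple of $J$ yields $m(1)\le Ce^{-cJ}$. Hence $\ell\ge cJ-C$.

(ii) Let $L$ be the right side of (18) with $y$ replaced by $\max(y,1/2)$. Then $L=\log W$ at level $cp$. The modified term has gradient at most $\min(1,2|y-1|)\,|\tilde Pz|$, whose square is at most $Cu$ at every level $u$. Since $J\le C\ell$, (17) and (19) give $|\nabla L|^2\le C(\ell+u)$ at every level $u$. So, for a suitable $C$,

$$E_f(|\nabla L|^2-C\ell)_+\le Ce^{-2\ell}.$$

Apply the logarithmic Sobolev inequality to $\Psi=\min(1,xe^{-L})$, and use $ve^{-v}\le2\ell e^{-v}+e^{-2\ell}$. This gives

$$\begin{aligned}E_f\Psi\,\log\frac1{E_f\Psi}&\le E_f\big[\Psi\,(C|\nabla L|^2+L-\log x);\,L>\log x\big]\\&\le C\ell\,E_f[\Psi;\,L>\log x]+Ce^{-2\ell}.\end{aligned}$$

Replacing $L$ by $\log W$ changes $E_f\Psi$ and $E_f[\Psi;L>\log x]$ by $O(e^{-cp})$, which is negligible because $\ell\le h$. Since $e^{-\ell}\le m(x)\le e^{-\ell/2}$, we obtain $E_f[x/W;\,W>x]\ge c\,m(x)$. Equivalently, $E_g\min(W,x)\le CxP_g(W>x)$. As $Y\ge x$ on $\{W>x\}$,

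$$E_gY\le E_g\min(W,x)+E_g[Y;W>x]\le CE_g[Y;W>x]\le CE_gY^2/x.$$

(iii) Under $\gamma$, after a rotation, $L_0$ is a sum of independent quadratic polynomials. Their nonconstant coefficients are bounded and their total variance is at least $cJ-C$. By the Berry–Esseen theorem, $L_0$ falls in any given interval of length $4J^{1/3}$ with $\gamma$-probability $O(J^{-1/6})$, hence with $f$-probability $O(J^{-1/12})$. At level $cJ^{1/3}$ we have $|\log W-L_0-c_P|\le J^{1/3}$. Therefore $P_f(|\log(W/X)|\le J^{1/3})\to0$ as $J\to\infty$, uniformly in $X$.

Now $\epsilon\le m(X)\le P_f(W\le Xe^{J^{1/3}})+e^{-J^{1/3}}$, and $P_f(W\le e^{\ell/2})\le m(e^{\ell/2})\le e^{-\ell/2}$. For large $J$, the event $e^{\ell/2}\le W\le Xe^{-J^{1/3}}$ thus has $f$-probability at least $\epsilon/2$. So

$$\rho_*E_gY^2=E_f\min(W,p^2/W)\ge\frac\epsilon2\min\big(e^{\ell/2},\,p^2e^{J^{1/3}}/X\big).$$

This exceeds $p^2H^2/X$ for large $H$, because $p^2/X\le C_0$, $J\ge cH$ and $\ell\ge cJ-C$. □

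We now prove the theorem in four steps.

*i. The starting point.* Take $n_0$ from (13), and write $M_n/S_n=I+\Xi_n$, so that $\|\Xi_n\|_F^2=2|\delta_n|^2$. By (10), $\|\Xi_{n_0}\|$ and $\mathrm{tr}\,\Xi_{n_0}$ tend to zero. Hence, in probability, all eigenvalues of $P_{n_0}$ tend to $1/t_b$, and $H(P_{n_0})\to\infty$. We condition on histories up to $n_0$ for which these limits hold.

The matrices $P_n$ decrease in $n$. Write $H_n=H(P_n)$. Let $\tau$ be the first $n\ge n_0$ such that $n\ge\bar n$, or $\mathrm{tr}P_n<p/C_0$, or $H_n<\underline H$, where $\underline H$ is a large constant. Sums below run over $n_0<i\le\tau$.

*ii. One draw.* For draw $i$, let $g,W,Y,m,\ell,x$ refer to the matrix at the start of its stage, which lies in $\mathcal P$. Let $P=P_{i-1}$ and $H=H_{i-1}$ be the current values. Put

$$\alpha_i=E_gY/p^2\le C/N,\qquad\beta_i=E_gY^2/p^2.$$

The Sherman–Morrison formula gives

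$$\mathrm{tr}P_i=\mathrm{tr}P-\eta,\qquad H_i-H=\frac p{p+1}\eta^2-2\eta\zeta, \tag{20}$$

where, evaluated at $\theta_i$,

$$\eta=\frac{W|Pz|^2}{K+Wz'Pz},\qquad\zeta=\frac{z'PP^\circ Pz}{|Pz|^2}.$$

Always $|\zeta|\le C_0$ and $\eta\le\min(C_0,\,C_0^2W|z|^2/K)$. At level $cp$ we have $|z|^2\le2p$ and $|Pz|^2\ge cp$, and then $\eta\asymp Y/p$. Since $Wg=f/\rho_*$, the exceptional set contributes $O(e^{-cp})$ to each expectation below.

Call the draw *active* if $\ell\le h$. For an inactive draw $E_gY\le pe^{-h}$, so $\alpha_i$, $\beta_i$ and $E_{i-1}\eta$ are $O(e^{-h})$. These sum to $o(1)$.

For an active draw $E_gY\ge e^{-\ell}/\rho_*$, so errors $O(e^{-cp})$ are negligible. The matrix $B=PP^\circ P$ has $\|B\|\le C$ and $\|B\|_F\le C\sqrt H$. With $\bar p=\mathrm{tr}P/(p+1)$, its trace is $\mathrm{tr}\{(P+\bar pI)(P^\circ)^2\}\in[0,CH]$. By (17), the excess of $|z'Bz|$ over $C(H+\ell)$ has $f$-expectation at most $Ce^{-\ell}$. Since $Y\le W$, it follows that $E_g[Y|z'Bz|]\le C(H+\ell)E_gY$. Therefore

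$$E_{i-1}\eta\asymp p\alpha_i,\qquad E_{i-1}\eta^2\asymp\beta_i,\qquad E_{i-1}\eta|\zeta|\le C(H+\ell)\alpha_i. \tag{21}$$

Lemma A.1 gives $\ell\ge c\underline H-C$ and $\beta_i\ge cx\alpha_i$. So $\ell\alpha_i$ is an arbitrarily small multiple of $\beta_i$ when $\underline H$ and $p$ are large.

To absorb the term $H\alpha_i$, define $G_n=H_n\exp(-C_2\mathrm{tr}P_n/p)$, so that $cH_n\le G_n\le H_n$. Its increment is

$$\Delta G_i=e^{-C_2\mathrm{tr}P/p}\big\{H_i-H+H_i(e^{C_2\eta/p}-1)\big\}.$$

Here $|\Delta G_i|\le C\eta$, and $H_i\ge H/2$ for large $\underline H$. Choose $C_2$ large, and then $\underline H$ large. By (20) and (21), every active draw satisfies

$$E_{i-1}\Delta G_i\ge c(\beta_i+H\alpha_i)\ge c'\big(\beta_i+E_{i-1}|\Delta G_i|\big). \tag{22}$$

*iii. A supermartingale.* Let $\epsilon_p=\sup_{j\ge2}n_j/N$, and define

$$\Phi(u)=\frac1u+\frac hpe^{-u/h}+\epsilon_p\log\frac{2C_0^2p}u,\qquad Z_i=|\Phi'(G_{i-1})|\,\big(|\Delta G_i|+\beta_i\big).$$

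On the range of $G$, the function $\Phi$ is positive and decreasing, and $\Phi''\le(2/u+1/h)|\Phi'|$. The increments of $G$ are bounded. So for large $\underline H$ and $p$, Taylor's formula and (22) show that $\Phi(G_n)+c\sum_{i\le n}Z_i$ has nonpositive drift at active draws. The inactive draws contribute a total drift $O(\bar ne^{-h})=o(1)$. Also $\Phi(G_{n_0})\to0$, since $\epsilon_p\log p\to0$. Optional stopping gives

$$E\sum Z_i\to0,\qquad\min_{n_0\le n\le\tau}H_n\to\infty\ \text{ in probability}. \tag{23}$$

Call a draw *late* if, earlier in the same stage, $G$ has exceeded twice its value at the start of the stage. Otherwise call it *early*. In a stage with late draws, the $Z_i$ of the early draws sum to at least $\epsilon_p/2$, because $|\Phi'(u)|\ge\epsilon_p/u$. A stage has at most $\epsilon_pN$ draws. So there are at most $2N\sum Z_i$ late draws, and their $\alpha_i$ sum to at most $C\sum Z_i$.

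For an early active draw, Lemma A.1(i) gives $G_{i-1}\le C\ell\le Ch$. Hence $|\Phi'(G_{i-1})|\ge c(\ell^{-2}+p^{-1})\ge c/x$, and $\alpha_i\le CZ_i$. Combining the inactive, late and early draws, we find

$$E\sum\alpha_i\to0. \tag{24}$$

By (20) and (21), $\mathrm{tr}P_{n_0}-\mathrm{tr}P_\tau=o_P(p)$. With (23), this shows that $\tau\ge\bar n$ with probability tending to one.

*iv. The conclusions.* Since $P_n-(N/S_n)I=-P_n\Xi_n$, we have $H_n\le2C_0^2|\delta_n|^2$. So $|\delta_n|^2\to\infty$ uniformly. Jensen's inequality gives $m(1)\ge1/(1+E_fW)$. Hence $\rho(g)/\rho_*=E_fW\ge e^\ell-1$, which tends to infinity uniformly by Lemma A.1(i).

By (24), the observed values of $Y$ sum to $o_P(p^2)$. The draws with $W\le p$ therefore add $o_P(N)$ to $S_n$, and there are only $o_P(p)$ other draws. By the Cauchy–Schwarz inequality and (13),

$$S_n^2/U_n\le O_P(N^2/U_{n_0})+o_P(p)=o_P(K)$$

uniformly in $n$. This proves a).

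For b), let $n=n^{(k)}$ and $X=n/\rho_*\ge p^2/C_0$. Then $E_{i-1}\min(w_i,n)=m(X)\le1$. For inactive draws $m(X)\le\bar ne^{-h}\to0$, and the late draws number $o_P(N)$.

Fix $\epsilon>0$. By (23) we may assume that $H\ge H_\epsilon$ throughout. Consider an early active draw with $m(X)\ge\epsilon$, and let $H'$ be the value of $H$ at the start of its stage. Lemma A.1(iii) gives $\beta_i\ge H'^2/n$, while $G_{i-1}\le2H'$. So $Z_i\ge1/(4n)$, and by (23) there are $o_P(n)$ such draws.

Since $\epsilon$ is arbitrary, bounded convergence gives

$$E\sum_{n_0<i\le n}\min(w_i,n)=o(n).$$

With probability tending to one, none of these weights reaches $n$, and hence $S_n-S_{n_0}=o_P(n)$. Since $S_{n_0}/N\to t_b$, this proves b). □
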